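\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{problem}[proposition]{Problem}
\def\mc{\mathcal}
\def\F{\mathbb{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\fcc}{fcc}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Reverse}{Reverse}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Optimality of the Fractional Clique Cover Strategy\\ in Graph Guessing Games is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christofides and Markstr\"om conjectured that the fractional clique cover strategy is optimal for the guessing game on every undirected graph. Baber, Christofides, Dang, Riis and Vaughan disproved this, but found exceptions to be very rare among small graphs. We ask for which graphs the conjecture is true.

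To every linear inequality between joint entropies we associate an undirected graph. The graph satisfies the conjecture if the inequality is valid, and violates it if the inequality fails for vector subspaces. Together with a recent theorem of Chen, this shows that no algorithm recognises the graphs satisfying the conjecture, even among graphs whose maximum degree and treewidth are at most a fixed constant. It also shows that no recursively enumerable family of information inequalities proves all the true cases.

Finally we construct an undirected graph on which the fractional clique cover strategy is optimal among linear strategies over all finite fields, and yet is beaten by a non-linear strategy.
\end{abstract}

\section{Introduction}

Five players sit at a round table, and each is given a random two-digit number in base $s$. Everyone sees the numbers of their two neighbours and must guess their own. Blind guessing makes them all correct with probability $s^{-10}$. They can do much better if each pair of neighbours bets that the two digits facing each other are equal, for then they win with probability $s^{-5}$. The same idea works on any undirected graph: the digits are shared out among cliques, and each clique bets on the sum of its digits. This is the \emph{fractional clique cover strategy}.

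Guessing games on graphs were introduced by Riis \cite{Riis} in connection with network coding. They are equivalent to index coding \cite{BBJK,AHLSW} and to storage codes on graphs \cite{Maz}. Christofides and Markstr\"om \cite{CM} proved that the fractional clique cover strategy is optimal for several families of undirected graphs, and conjectured that it always is. Baber, Christofides, Dang, Riis and Vaughan \cite{BCDRV} found a counterexample on ten vertices, and triangle-free counterexamples followed \cite{CDR,BZ}.

The computer search in \cite{BCDRV} suggests that the conjecture is nevertheless close to the truth. Among the roughly twelve million graphs on at most ten vertices, it found only two for which Shannon's inequalities do not prove the strategy optimal. One is the counterexample. The other, called $R^-$, is still undecided. No linear strategy improves on the fractional clique cover for $R^-$, and none of the information inequalities tried so far rules out an improvement. So either the conjecture fails for $R^-$ for a purely non-linear reason, or it holds for a reason which those inequalities do not see.

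One would like to repair the conjecture by describing the graphs for which it holds. In this paper we show that there is no effective description. For each $k\geq3$ we construct a graph $H_k$, and we encode any linear inequality on $k$ random variables by hanging small outerplanar graphs from the vertices of $H_k$. The resulting graph satisfies the conjecture if the inequality is valid, and a linear strategy beats the fractional clique cover exactly when the inequality fails for subspaces (Theorem \ref{Thm:Embed}). Chen \cite{Chen} recently proved that these two cases cannot be distinguished algorithmically, for a suitable fixed $k$. Hence the conjecture is undecidable on a class of graphs of bounded degree and bounded treewidth (Theorem \ref{Thm:Undec}).

We also show that both of the possibilities left open for $R^-$ really occur. There are graphs which satisfy the conjecture although no information inequality from a prescribed recursively enumerable family helps to prove it (Corollary \ref{Cor:Proofs}). There is also a graph which satisfies the conjecture for all linear strategies but not for all strategies (Theorem \ref{Thm:Nonlinear}). Our graphs are large, and we do not determine the guessing number of $R^-$ itself.

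Undecidability is known for general network coding \cite{Li} and for entropic representations of matroids \cite{KY}. The closest earlier result is \cite[Theorem 9]{Chen}, which shows that it is undecidable whether a supplied scalar index code for a digraph can be improved. In our setting the graph must be undirected, and the code to be beaten is not ours to choose. Non-linear codes are known to beat linear ones in network and index coding \cite{DFZ,BKL}, for instance by combining linear codes of different characteristics. That method cannot prove Theorem \ref{Thm:Nonlinear}, because a combination of strategies beats the fractional clique cover only if one of its parts beats a corresponding weighted bound. We use a violation of Ingleton's inequality instead.

Section \ref{Sec:Def} fixes the definitions, and Section \ref{Sec:Bounds} gives the upper and lower bounds that we use. In Section \ref{Sec:Strings} we show how to force prescribed weights on the fractional clique cover problem. In Section \ref{Sec:Frames} we show how an undirected graph can measure the dimension of a sum of subspaces. The main results are in Section \ref{Sec:Main}, and the non-linear strategy is constructed in Section \ref{Sec:Nonlinear}. Section \ref{Sec:Open} lists some open problems.

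\section{Definitions}\label{Sec:Def}

Digraphs are finite and loopless, and $\Gamma^-(v)$ is the in-neighbourhood of $v$. An undirected graph is a digraph in which every edge is present in both directions, and in that case we write $\Gamma(v)$. A \emph{clique} is a non-empty set of vertices any two of which are joined in both directions. $\Reverse(D)$ is obtained from $D$ by reversing every edge.

A \emph{strategy} on $D$ with an alphabet of size $s$ gives each vertex $v$ a function of the values on $\Gamma^-(v)$, its guess. An assignment of values is \emph{winning} if every vertex guesses its own value. The \emph{guessing number} $\gn(D)$ is the supremum, over all $s\geq2$ and all strategies, of the logarithm to base $s$ of the number of winning assignments. By \cite[Section 3]{BCDRV} this agrees with the limit as $s\to\infty$. A strategy is \emph{linear} if the alphabet is a vector space over a finite field and the guesses are linear functions. We write $\gn_p(D)$ for the same supremum over linear strategies in characteristic $p$.

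For an undirected graph $G$, let $\kappa_f(G)$ be the least total weight of a non-negative weighting of the cliques which covers each vertex with weight at least $1$. The fractional clique cover strategy achieves
\[ \fcc(G)=|V(G)|-\kappa_f(G). \]
The conjecture of \cite{CM} is the assertion $\gn(G)=\fcc(G)$.

A \emph{polymatroid} on $V$ is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. We use the notation $h(A\mid B)$ and $I(A;B\mid C)$ as for entropy, and omit braces where convenient. The \emph{total correlation} of $h$ is
\[ \TC(h)=\sum_{v\in V}h(v)-h(V). \]
For any ordering of $V$ it equals the sum over $v$ of the mutual information between $v$ and its predecessors. The \emph{Shannon bound} $\Sh(D)$ is the maximum of $h(V(D))$ over polymatroids with $h(v)\leq1$ and $h(v\mid\Gamma^-(v))=0$ for all $v$. We have $\fcc\leq\gn_p\leq\gn\leq\Sh$ for undirected graphs \cite{CM,BCDRV}.

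We consider three kinds of classes of polymatroids:
\begin{itemize}
\item $\mc P$, all polymatroids;
\item $\mc E$, the entropy functions of finitely valued random variables, with logarithms to any base;
\item $\mc L_p$, the functions $h(S)=\dim C_S$, where $C$ is a subspace of $\bigoplus_v\F^{n_v}$, $\F$ is a finite field of characteristic $p$, and $C_S$ is the projection of $C$ to the coordinates of $S$.
\end{itemize}
The members of $\mc L_p$ are exactly the rank functions of families of subspaces in characteristic $p$, and $\mc L_p\subset\mc E\subset\mc P$.

A \emph{form} in $k$ variables is an expression $\ell(g)=\sum_T c_Tg(T)$, summed over the non-empty $T\subset[k]=\{1,\dots,k\}$, with integer coefficients. It \emph{holds} in a class if $\ell(g)\geq0$ for every $g$ on $[k]$ in that class. In that case $\ell(g)\geq0$ also for $g(T)=h(\bigcup_{i\in T}A_i\mid R)$, where $h$ is in the class and $A_1,\dots,A_k,R$ are any sets. Indeed such a $g$ is a convex combination of members of the class. The form is \emph{balanced} if $\sum_{T\ni i}c_T=0$ for every $i$.

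\begin{lemma}\label{Lem:Normal}
From a form in $k\geq3$ variables one can compute a balanced form which holds in exactly the same classes $\mc P,\mc E,\mc L_p$, and whose coefficients satisfy
\begin{equation}\label{Eq:Normal}
\sum_{T\supset A}c_T\leq0\quad\text{for all non-empty }A\subset[k].
\end{equation}
\end{lemma}

\begin{proof}
For non-empty $A$ let $g_A(T)=|T\cap A|-1$ if $A\subset T$, and $g_A(T)=|T\cap A|$ otherwise. This function comes from a single parity check on $A$, so it lies in every class. For a balanced form, \eqref{Eq:Normal} says that $\ell(g_A)\geq0$.

The form $\ell_0=I(1;2\mid3,\dots,k)-I(1;2\mid4,\dots,k)$ is balanced and non-negative on every $g_A$. It fails in every class, as we see by making the first three variables equal and the others constant. So we may output $\ell_0$ whenever we find that the given form $\ell$ fails in every class.

Let $\rho_i=\sum_{T\ni i}c_T$. If some $\rho_i<0$, then $\ell$ fails in every class, as we see by making $i$ the only non-constant variable. Otherwise consider the balanced form
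\[ \ell'(g)=\ell(g)-\sum_i\rho_i\,g(i\mid[k]\setminus i)\leq\ell(g). \]
If $\ell$ holds in a class then so does $\ell'$. For $\mc E$ this is a theorem of Chan \cite{Chan}. For $\mc P$ and $\mc L_p$, note that $\ell'(g)=\ell(g')$, where $g'(T)=g(T)-\sum_{i\in T}g(i\mid[k]\setminus i)$ belongs to the same class as $g$. (For subspaces, intersect each one in turn with the sum of the others.) We output $\ell'$ if it satisfies \eqref{Eq:Normal}. If it does not, it fails in every class and we output $\ell_0$.
\end{proof}

\section{Upper and lower bounds}\label{Sec:Bounds}

Let $D$ be a digraph on $V$ with weights $y_v\in[0,1]$, and write $y(S)=\sum_{v\in S}y_v$. Our upper bounds come from the inequality
\begin{equation}\label{Eq:Star}
\sum_{v\in V}y_v\,I(v;\Gamma^-(v))\leq\TC(h),
\end{equation}
which we call the \emph{weighted inequality} of $(D,y)$. It can be rewritten as
\begin{equation}\label{Eq:Star2}
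h(V)\leq\sum_{v\in V}\bigl((1-y_v)h(v)+y_v\,h(v\mid\Gamma^-(v))\bigr).
\end{equation}

\begin{lemma}\label{Lem:Upper}
If the weighted inequality holds in $\mc P$, $\mc E$ or $\mc L_p$, then respectively $\Sh(D)$, $\gn(D)$ or $\gn_p(D)$ is at most $|V|-y(V)$.
\end{lemma}

\begin{proof}
For $\mc P$ this is immediate from \eqref{Eq:Star2}. In the other cases apply \eqref{Eq:Star2} to the entropy function of a uniformly random winning assignment. For a linear strategy the winning assignments form a subspace, so this function is a multiple of a member of $\mc L_p$.
\end{proof}

Our lower bounds come from index codes. Let $q$ be a prime power. A \emph{$q$-ary code} for $D$ with \emph{message lengths} $r_v\geq0$ and \emph{length} $m$ is a map $Y:\prod_v\F_q^{r_v}\to\F_q^m$ such that, for each $v$, the message $x_v$ is determined by $Y(x)$ and the messages $x_u$ with $u\in\Gamma^-(v)$. Its \emph{excess} is $\sum_vy_vr_v-m$. When codes are used side by side, their message lengths, lengths and excesses add. The \emph{clique code} of a clique $K$ sends the sum of one symbol from each vertex of $K$, and has excess $y(K)-1$.

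\begin{lemma}\label{Lem:Lower}
If $D$ has a $q$-ary code of length $m$ with all message lengths equal to $t\geq1$, then $\gn(D)\geq|V|-m/t$. If the code is linear and $q$ is a power of $p$, then $\gn_p(D)\geq|V|-m/t$.
\end{lemma}

\begin{proof}
Some fibre of $Y$ has at least $q^{t|V|-m}$ elements, and the players guess on the assumption that the assignment lies in it. If $Y$ is linear we use its kernel, on which each $x_v$ is a linear function of the values that $v$ sees.
\end{proof}

\section{Forcing weights with strings}\label{Sec:Strings}

In this section we turn a weighted inequality into an instance of the conjecture. A \emph{house} is a cycle $12345$ together with a vertex $6$ adjacent to $1$ and $5$. For each dyadic rational $a\in[0,1]$ we define a weighted undirected graph $S(a)$, called a \emph{string}, with a root of weight $a$.
\begin{itemize}
\item $S(1)$ is a single vertex.
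\item If $1/2<a<1$, the root is joined by an edge to the root of a copy of $S(1-a)$.
\item If $a\leq1/2$, the root is vertex $1$ of a house whose vertices $1,\dots,6$ have weights
\[ a,\quad 1-a,\quad a,\quad 1-a,\quad a,\quad 1-2a, \]
and vertex $6$ is the root of a copy of $S(1-2a)$.
\end{itemize}
The recursion stops, since an edge is always followed by a house, a house halves any denominator greater than $1$, and $S(0)$ leads to $S(1)$. Strings are outerplanar and have maximum degree at most $5$. Each of their cliques has weight at most $1$.

\begin{lemma}\label{Lem:Blocks}
The weighted inequalities of the edges and houses above hold in $\mc P$.
\end{lemma}

\begin{proof}
If $A$ is an independent set in a graph, then $\sum_{v\in A}I(v;\Gamma(v))\leq\TC(h)$, as we see by ordering the vertices with $A$ last. This deals with the edge. The weights on a house are a convex combination of the indicator of the independent set $\{2,4,6\}$ and the vector which is $1/2$ on the cycle and $0$ on vertex $6$. It remains to deal with the latter.

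For a polymatroid $h$ on the cycle $C$ we have
\begin{align*}
h(C)&\leq h(1,2,3,4)+h(5\mid1,4),\\
h(C)&\leq h(2,3)+h(5)+h(1\mid2,5)+h(4\mid3,5),\\
h(1,2,3,4)+h(2,3)&\leq h(1,2,3)+h(2,3,4)\\
&\leq h(1)+h(3)+h(2\mid1,3)+h(2)+h(4)+h(3\mid2,4).
\end{align*}
Adding gives $\sum_{i\in C}I(i;i-1,i+1)\leq2\TC(h)$, with indices modulo $5$. Now let $h$ be a polymatroid on the house, and apply this to $h'=h(\,\cdot\mid6)$ on $C$. We obtain
\[ \sum_{i\in C}I(i;\Gamma(i))\leq\sum_{i\in C}I(i;6)+2\TC(h')\leq2\TC(h), \]
because $\TC(h)=\sum_{i\in C}I(i;6)+\TC(h')$.
\end{proof}

\begin{lemma}\label{Lem:Cover}
Let $d\in[0,1]$ be rational. The cliques of $S(a)$ with $y(K)=1$ can be given non-negative rational multiplicities so that the root is covered exactly $d$ times and every other vertex exactly once.
\end{lemma}

\begin{proof}
In $S(1)$ use the root with multiplicity $d$. If the string starts with an edge, use it with multiplicity $d$ and continue with $1-d$ in place of $d$. If it starts with a house, give multiplicity $d/2$ to $\{1,5,6\}$, $\{1,2\}$ and $\{3,4\}$, and multiplicity $1-d/2$ to $\{2,3\}$ and $\{4,5\}$. Then continue with $1-d/2$ in place of $d$.
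\end{proof}

Given a digraph $D$ with dyadic weights $y_v\in[0,1]$, let $D^+$ be obtained by attaching a copy of $S(y_v)$ at each vertex $v$, with $v$ as its root. We write $V^+$ for its vertex set and keep the name $y$ for its weights.

\begin{proposition}\label{Prop:Strings}
\begin{enumerate}[(1)]
\item If the weighted inequality of $D$ holds in one of the classes $\mc P,\mc E,\mc L_p$, then so does that of $D^+$.
\item For every $q$ and some $t\geq1$, the digraph $\Reverse(D^+)$ has a $q$-ary code with all message lengths $t$ and length $t\,y(V^+)$.
\item If $D$ has a $q$-ary code of positive excess, then $D^+$ has a $q$-ary code with all message lengths equal to some $t\geq 1$ and length less than $t\,y(V^+)$. It is linear if the given code is.
\item If $D$ is undirected and $y(K)\leq1$ for all its cliques $K$, then $\fcc(D^+)=|V^+|-y(V^+)$.
\end{enumerate}
\end{proposition}

\begin{proof}
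(1) It is enough to attach one edge or house $B$ at a vertex $v$ of a digraph with vertex set $V$. Given $h$ on the union, let $h_1$ be its restriction to $V$. Let $h_2$ be the polymatroid on $B$ in which $v$ stands for the whole of $V$. Then $\TC(h)=\TC(h_1)+\TC(h_2)$. If $N_1$ and $N_2$ are the old and new in-neighbours of $v$, then
\[ I(v;N_1\cup N_2)\leq I(v;N_1)+I(V;N_2). \]
The term of every other vertex in \eqref{Eq:Star} is at most its term for $h_1$ or $h_2$. So we may add the weighted inequalities for $h_1$ and $h_2$, the second of which is Lemma \ref{Lem:Blocks}.

(2) Apply Lemma \ref{Lem:Cover} with $d=1$ in every string, clear denominators, and use the corresponding clique codes. They have excess zero and are unaffected by reversal.

(3) Let the given message lengths be $r_v$, choose a positive integer $t_0\geq\max_vr_v$, and apply Lemma \ref{Lem:Cover} at $v$ with $d=1-r_v/t_0$. Let $\lambda_K$ be the resulting multiplicities, and choose a positive integer $c$ such that all $ct_0\lambda_K$ are integers. Use $c$ copies of the given code and $ct_0\lambda_K$ copies of the clique code of each $K$. Every message length is now $t=ct_0$, and the excess is positive.

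(4) The cover used in (2) has total weight $y(V^+)$. No cover is lighter, because every clique of $D^+$ has weight at most $1$.
\end{proof}

\section{Measuring sums of subspaces}\label{Sec:Frames}

The undirected graphs in this section are described by declaring certain pairs of vertices to be \emph{separated}. All other pairs are adjacent. We write $N(v)$ for the set of vertices separated from $v$. Each graph comes with a list of independent sets, called \emph{frames}. By repeating a frame we may assume that the length $J$ of the list is a power of two.

Given numbers $r_v$ and $m$, put
\[ \delta(L)=m-\sum_{v\in L}r_v\qquad\text{and}\qquad\delta=\sum_L\delta(L), \]
where $L$ runs through the list. Let $n_v$ be the number of frames in the list which contain $v$. For a linear function $\Theta=\sum_v\theta_vr_v$ and $\eps>0$, the weights
\begin{equation}\label{Eq:Weights}
y_v=\frac{n_v-\eps\theta_v}{J}\qquad\text{satisfy}\qquad J\Bigl(m-\sum_vy_vr_v\Bigr)=\delta+\eps\Theta.
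\end{equation}

To a polymatroid $f$ on the vertex set $V$ we associate the numbers $m=f(V)$ and $r_v=f(v\mid N(v))$. The main example is the \emph{dual} of a polymatroid $h$, namely
\[ f(S)=\sum_{v\in S}h(v)+h(V\setminus S)-h(V). \]
Here $m=\TC(h)$ and $r_v=I(v;\Gamma(v))$. So the weighted inequality for $h$ says exactly that $\delta+\eps\Theta\geq0$. If $h\in\mc L_p$ comes from $C\subset\bigoplus_v\F^{h(v)}$, then $f$ is the rank function of the images of the summands $\F^{h(v)}$ in the quotient by $C$.

For sets of vertices $X$ and $Y$, to \emph{impose the rule} $X\prec Y$ means to add a new vertex $c$, to make $Y\cup\{c\}$ a frame, and to separate $c$ from $X$. We call $c$ the \emph{complement vertex} of the rule.

\begin{lemma}\label{Lem:Rule}
Let $f$ be a polymatroid. If $v$ lies in a frame $L$, then $0\leq f(v)-r_v\leq\delta(L)$. If $L$ is the frame of a rule $X\prec Y$, then $f(X\mid Y)\leq\delta(L)$.
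\end{lemma}

\begin{proof}
The chain rule and submodularity give $m\geq f(L)\geq f(v)+\sum_{u\in L\setminus v}r_u$, which proves the first claim. Similarly $f(Y)\geq\sum_{u\in Y}r_u$, while $f(X\cup Y)\leq f(N(c))\leq m-r_c$.
\end{proof}

A \emph{realisation} of the graph consists of a vector space $M$ over a finite field, a non-degenerate symmetric bilinear form on $M$, and non-degenerate subspaces $U_v\subset M$. We require that separated vertices have orthogonal subspaces, and that the subspaces of each frame sum to $M$. This is a version of the orthogonal representations of \cite{Lovasz}. A realisation gives the linear code $Y(x)=\sum_vx_v$ with $x_v\in U_v$, in which $v$ decodes by projecting orthogonally onto $U_v$. This code has $r_v=\dim U_v$, $m=\dim M$ and $\delta=0$.

A rule $X\prec Y$ can be realised whenever the subspaces of $Y$ are pairwise orthogonal and their sum contains those of $X$. We give the complement vertex the orthogonal complement of this sum in $M$.

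Thus a single rule only describes orthogonal sums. To handle arbitrary sums we use a gadget modelled on the eight-vector configuration of Kochen and Specker \cite{KS}. For vertices $u,v,w$, the gadget $\Span(u,v;w)$ has new vertices $b,z,u_1,u_2,v_1,v_2,z_1,z_2$. It separates $b$ from $w$ and imposes the seven rules
\begin{gather*}
\{u,v\}\prec\{w\},\qquad \{w\}\prec\{u,z\},\qquad \{z\}\prec\{z_1,z_2\},\\
\{z_1\}\prec\{u_1,v_1\},\qquad \{z_2\}\prec\{u_2,v_2\},\qquad \{u_1,u_2\}\prec\{u,b\},\qquad \{v_1,v_2\}\prec\{v,b\}.
\end{gather*}

\begin{lemma}\label{Lem:SpanSound}
If the graph contains $\Span(u,v;w)$, then every polymatroid $f$ satisfies $f(u,v\mid w)\leq\delta$ and $f(w\mid u,v)\leq2\delta$.
\end{lemma}

\begin{proof}
The first rule gives the first inequality. The other six rules have distinct frames, and chaining them gives $f(w\mid u,v,b)\leq\delta$. Since $u,v,w\in N(b)$,
\[ f(w\mid u,v)-f(w\mid u,v,b)=f(b\mid u,v)-f(b\mid u,v,w)\leq f(b)-r_b\leq\delta.\qedhere \]
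\end{proof}

\begin{lemma}\label{Lem:SpanReal}
Let $W$ be a non-degenerate space over a field with at least $\dim W+3$ elements. Suppose that $U_u$, $U_v$ and $U_w=U_u+U_v$ are non-degenerate subspaces of $W$. Then the eight vertices $b,z,u_i,v_i,z_i$ can be given non-degenerate subspaces of an orthogonal sum $W\oplus B$, with $U_b=B$, so that all seven rules can be realised.
\end{lemma}

\begin{proof}
Write $U=U_u$ and let $U_z=Z=U_w\cap U^\perp$. Then $Z$ is non-degenerate and $U_w=U\oplus Z$. Choose a linear map $\theta:Z\to U$ with $\zeta+\theta\zeta\in U_v$ for all $\zeta\in Z$. The space $B$ will be an orthogonal sum $Z'\oplus B_1\oplus B_2$.

Fix a scalar $\lambda\neq0,1$. Let $Z'$ be a copy of $Z$, with the form multiplied by $-1/\lambda$, and write $\zeta'$ for the copy of $\zeta$. Put
\[ \rho_1\zeta=\zeta+\zeta',\qquad\rho_2\zeta=\zeta+\lambda\zeta',\qquad U_{z_i}=\rho_iZ. \]
These two subspaces are orthogonal and their sum contains $Z$. Moreover $\langle\rho_i\zeta,\rho_i\eta\rangle=\mu_i\langle\zeta,\eta\rangle$, where $\mu_1=1-1/\lambda$ and $\mu_2=1-\lambda$ are non-zero.

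Now fix $i$, and choose $\tau\neq0$ such that the form
\begin{equation}\label{Eq:Form}
\mu_i\langle\zeta,\eta\rangle-\tau\langle\theta\zeta,\theta\eta\rangle
\end{equation}
on $Z$ is non-degenerate. This is possible because its determinant is a polynomial in $\tau$, of degree at most $\dim Z$, which does not vanish at $0$. We claim that there is a linear map $\beta:U\to Z'\oplus B_i$ such that $\varphi x=x+\beta x$ satisfies
\[ \langle\varphi x,\rho_i\zeta\rangle=-\tau\langle x,\theta\zeta\rangle,\qquad\langle\varphi x,\varphi\tilde x\rangle=\tau\langle x,\tilde x\rangle. \]
The first condition determines the $Z'$-component of $\beta$. The second then prescribes the symmetric form $\psi$ on $U$ which the $B_i$-component must induce. We obtain it from the inclusion of $U$ in $B_i=U\oplus U^*$, with the non-degenerate form $\psi(x,\tilde x)+\xi(\tilde x)+\tilde\xi(x)$.

Let $U_{u_i}=\varphi U$ and $U_{v_i}=\{\rho_i\zeta+\varphi\theta\zeta:\zeta\in Z\}$. The two conditions show that these are orthogonal, and their sum contains $U_{z_i}$. The forms on them are $\tau\langle\cdot,\cdot\rangle$ and \eqref{Eq:Form}, so both are non-degenerate. Finally $U_{u_i}\subset U+B$, and $U_{v_i}\subset U_v+B$ by the choice of $\theta$.
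\end{proof}

When a graph has several gadgets, we give each its own orthogonal summand $B$, and choose the subspaces of the complement vertices last.

\section{Main results}\label{Sec:Main}

Let $k\geq3$. The graph $H_k$ has a vertex $\sigma_S$ for every non-empty $S\subset[k]$, and we write $\sigma_i$ for $\sigma_{\{i\}}$. For every $S$ with $|S|\geq2$ and largest element $i$, it also contains the gadget $\Span(\sigma_{S\setminus i},\sigma_i;\sigma_S)$. Note that every $\sigma_S$ lies in a frame.

\begin{theorem}\label{Thm:Embed}
There is an algorithm which, given a form $\ell$ in $k\geq3$ variables, attaches a string to each vertex of $H_k$ so that the resulting undirected graph $G_\ell$ has the following properties.
\begin{enumerate}[(1)]
\item If $\ell$ holds in $\mc P$, then $\Sh(G_\ell)=\fcc(G_\ell)$.
\item If $\ell$ holds in $\mc E$, then $\gn(G_\ell)=\fcc(G_\ell)$.
\item For each prime $p$, we have $\gn_p(G_\ell)=\fcc(G_\ell)$ if and only if $\ell$ holds in $\mc L_p$.
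\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:Normal} we may assume that $\ell$ is balanced and satisfies \eqref{Eq:Normal}. Define integers $e_S$ by the identity
\[ \ell^*(f):=\sum_Tc_T\bigl(f([k]\setminus T)-f([k])\bigr)=\sum_{S\neq\emptyset}e_Sf(S). \]
Let $\Theta=\sum_Se_Sr_{\sigma_S}$, and let $\eps\leq1$ be a power of $1/2$ with $2k\eps\sum_S|e_S|\leq1$. The weights $y$ given by \eqref{Eq:Weights} are dyadic and non-negative.

Let $f$ be any polymatroid on $V(H_k)$. For $S\subset[k]$ write $f(S)$ for $f(\sigma_i:i\in S)$, and likewise in conditional expressions. Lemma \ref{Lem:SpanSound} and induction on $|S|$ give
\[ f(\sigma_S\mid S)\leq2(|S|-1)\delta\qquad\text{and}\qquad f(S\mid\sigma_S)\leq(|S|-1)\delta. \]
With Lemma \ref{Lem:Rule} we obtain $|r_{\sigma_S}-f(S)|\leq2k\delta$, and therefore
\begin{equation}\label{Eq:Key}
\delta+\eps\Theta\geq\eps\,\ell^*(f).
\end{equation}

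We first apply this to a clique $K$ of $H_k$. Let $f$ be $1$ on the sets which meet $K$ and $0$ on the others. Then $m=1$, and $r$ is the indicator of $K$. If $A=\{i:\sigma_i\in K\}$ is empty then $\ell^*(f)=0$, and otherwise $\ell^*(f)=-\sum_{T\supset A}c_T\geq0$. So $y(K)\leq1$ by \eqref{Eq:Weights} and \eqref{Eq:Key}. In particular all weights are at most $1$. We set $G_\ell=H_k^+$, and Proposition \ref{Prop:Strings}(4) gives $\fcc(G_\ell)=|V^+|-y(V^+)$.

Next suppose that $\ell$ holds in one of the classes. Let $h$ be a member of that class on $V(H_k)$, and let $f$ be its dual. Put $g(T)=h(\sigma_i:i\in T\mid R)$, where $R$ consists of all vertices other than $\sigma_1,\dots,\sigma_k$. Then
\[ f([k]\setminus T)-f([k])=g(T)-\sum_{i\in T}h(\sigma_i). \]
As $\ell$ is balanced, $\ell^*(f)=\ell(g)\geq0$. By \eqref{Eq:Key} the weighted inequality of $H_k$ holds in the class. Proposition \ref{Prop:Strings}(1) and Lemma \ref{Lem:Upper} now give (1), (2) and one direction of (3).

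Finally suppose that $\ell(g)<0$ for some $g\in\mc L_p$. The dual $f$ of $g$ is the rank function of subspaces $U_1,\dots,U_k$ spanning a space $W$, and again $\ell^*(f)=\ell(g)$. Let $U_{\sigma_S}=\sum_{i\in S}U_i$. For each $S$, the determinant of the restriction of a symmetric form to $U_{\sigma_S}$ is a non-zero polynomial in the entries of the form. So after a large finite extension of the field, which changes no dimension, some symmetric form on $W$ makes every $U_{\sigma_S}$ non-degenerate. Lemma \ref{Lem:SpanReal} extends these subspaces to a realisation of $H_k$. Its code has $\delta=0$ and $\Theta=\ell^*(f)<0$, and so has positive excess by \eqref{Eq:Weights}. Proposition \ref{Prop:Strings}(3) and Lemma \ref{Lem:Lower} give $\gn_p(G_\ell)>\fcc(G_\ell)$.
\end{proof}

We combine this with the following result, which is used only for Theorem \ref{Thm:Undec} and Corollary \ref{Cor:Proofs}.

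\begin{theorem}[Chen {\cite[Theorem 2]{Chen}}]\label{Thm:Chen}
There are an integer $k$ and a computable map from programs to forms in $k$ variables with the following property. If the program runs forever then its form holds in $\mc E$, and if the program halts then its form fails in $\mc L_2$.
\end{theorem}

\begin{theorem}\label{Thm:Undec}
There is a fixed undirected graph $H$ such that it is undecidable whether a graph $G$, obtained by attaching strings to the vertices of $H$, satisfies $\gn(G)=\fcc(G)$. The problem is complete for the co-recursively enumerable sets. In particular, there is a constant $\Delta$ such that it is undecidable for undirected graphs of maximum degree and treewidth at most $\Delta$.
\end{theorem}

\begin{proof}
Take $k$ as in Theorem \ref{Thm:Chen}, adding unused variables if necessary so that $k\geq3$, and let $H=H_k$. Let $\ell$ be the form of a program. By Theorem \ref{Thm:Embed}, $\gn(G_\ell)=\fcc(G_\ell)$ if the program runs forever, and $\gn(G_\ell)\geq\gn_2(G_\ell)>\fcc(G_\ell)$ if it halts.

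Conversely, the graphs with $\gn(G)>\fcc(G)$ are recursively enumerable, since $\fcc(G)$ is a computable rational and we can list all strategies. The last statement holds because strings have degree at most $5$ and treewidth at most $2$.
\end{proof}

The broadcast rate of the index coding problem with side information graph $G$ is $|V(G)|-\gn(G)$ (see \cite{AHLSW,Maz}). So it is equally undecidable whether this rate equals $\kappa_f(G)$.

The method used in \cite{BCDRV} to bound guessing numbers is to add non-Shannon inequalities to the linear program for $\Sh(G)$. Let $\mc S$ be a set of forms which hold in $\mc E$, in any numbers of variables. Say that $\mc S$ \emph{certifies} $G$ if the value of the program drops to $\fcc(G)$ after finitely many members of $\mc S$, applied to sets of vertices, are added as constraints.

\begin{corollary}\label{Cor:Proofs}
For every recursively enumerable set $\mc S$ of forms which hold in $\mc E$, there are infinitely many undirected graphs $G$ with $\gn(G)=\fcc(G)$ which $\mc S$ does not certify.
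\end{corollary}

\begin{proof}
The certified graphs form a recursively enumerable set, and all of them satisfy $\gn(G)=\fcc(G)$. If only finitely many other graphs did so, then the property and its negation would both be recursively enumerable. This contradicts Theorem \ref{Thm:Undec}.
\end{proof}

In particular there are graphs which satisfy the conjecture while their Shannon, Zhang--Yeung and Dougherty--Freiling--Zeger bounds, in the sense of \cite{BCDRV}, are all strictly larger than the guessing number. This is one of the two possibilities for $R^-$. Our last result shows that the other occurs too.

\begin{theorem}\label{Thm:Nonlinear}
There is an undirected graph $G$ such that $\gn_p(G)=\fcc(G)$ for every prime $p$, but $\gn(G)>\fcc(G)$.
\end{theorem}

\section{Constructing the non-linear strategy}\label{Sec:Nonlinear}

In this section we prove Theorem \ref{Thm:Nonlinear}. We first find a directed example, and then simulate it and its reverse together inside an undirected graph. The starting point is Ingleton's form
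\[ \ell=I(3;4\mid1)+I(3;4\mid2)+I(1;2)-I(3;4). \]
It is balanced and holds in every $\mc L_p$ \cite{Ingleton}. It fails in $\mc E$ \cite{MS}: if $Z_1,Z_2$ are independent fair bits and $Z_3,Z_4$ are their maximum and minimum, then only the last term is non-zero. The next lemma converts this into index codes, in the spirit of \cite{CG} and of the random coding in \cite{ABKSW}.

\begin{lemma}\label{Lem:Directed}
There is a digraph $D$ with dyadic weights $y_j\in[0,1/4]$ which has the following properties.
\begin{enumerate}[(1)]
\item Let $Q=(Q_{ij})_{i,j\in V(D)}$ be a block matrix over a finite field, with $Q_{ij}=0$ unless $j=i$ or $j\in\Gamma^-(i)$. Then $\rk Q\geq\sum_jy_j\rk Q_{jj}$.
\item For some $t\geq1$, the digraphs $D$ and $\Reverse(D)$ have ternary codes with all message lengths $t$, whose lengths $m_1$ and $m_2$ satisfy $m_1+m_2<2t\sum_jy_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
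Let $D_0$ have a vertex $(j,S)$ for each $j\in[4]$ and $S\subset[4]\setminus j$. Let $C_j$ be the set of vertices with first entry $j$, and $C_S=\bigcup_{i\in S}C_i$. The in-neighbours of $(j,S)$ are the other vertices of $C_j$ and all vertices of $C_S$.

Give each ordering of $[4]$ a positive dyadic probability, and let $y^0_{j,S}>0$ be the probability that $S$ is the set of predecessors of $j$. Expanding each term of $\ell$ by the chain rule gives $\ell(g)=\sum d_{j,S}\,g(j\mid S)$, where $\sum_Sd_{j,S}=0$ for each $j$ because $\ell$ is balanced. For a small power $\eps$ of $1/2$ the weights $y=y^0+\eps d$ are positive and satisfy
\begin{equation}\label{Eq:Chain}
y(C_j)=1,\qquad\sum_{j,S}y_{j,S}\,g(j\mid S)=g([4])+\eps\,\ell(g).
\end{equation}

Let $h\in\mc L_p$ be defined on $V(D_0)$, and put $g(S)=h(C_S)$. For $v=(j,S)$ we have $I(v;\Gamma^-(v))\leq\TC(h|_{C_j})+g(j)-g(j\mid S)$. Summing with \eqref{Eq:Chain} gives
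\[ \sum_vy_vI(v;\Gamma^-(v))\leq\TC(h)-\eps\,\ell(g)\leq\TC(h). \]
So the weighted inequality of $D_0$ holds in every $\mc L_p$.

We next construct a ternary code of positive excess. Let $g$ be the entropy function, to base $3$, of the variables $Z_1,\dots,Z_4$ above. For a large multiple $N$ of $4$, let $\mc T$ be the set of quadruples $z=(z_1,\dots,z_4)$ of sequences of length $N$ whose empirical distribution is exactly that of these variables. Then $\log_3|\mc T|=Ng([4])+O(\log N)$. For each $v=(j,S)$, the number $A_v$ of sequences $z_j$ which occur in $\mc T$ with a given $z_S$ is the same for all $z_S$ that occur, and $\log_3A_v=Ng(j\mid S)+O(\log N)$.

Regard the binary sequences $z_j$ as elements of $\F_3^N$. Let $r_v$ be the largest integer with $3^{r_v-N}A_v\leq1/(2|V(D_0)|)$. It is positive for large $N$, since $A_v\leq2^N$. Choose a uniformly random subspace $B_v\subset\F_3^N$ of dimension $r_v$. Call $z\in\mc T$ \emph{bad} if for some $v=(j,S)$ there is $z'\in\mc T$ with $z'_S=z_S$ and $z'_j-z_j\in B_v\setminus\{0\}$. Each $z$ is bad with probability at most $1/2$. So we can fix the subspaces in such a way that the set $\mc T'$ of elements which are not bad contains at least half of $\mc T$. By choosing translates at random, we can cover $\F_3^{4N}$ with $O(N)\,3^{4N}/|\mc T'|$ translates of $\mc T'$.

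The message of $v$ is an element $x_v\in B_v$. The code names a translate of $\mc T'$ which contains the point $(\sum_{v\in C_j}x_v)_{j\in[4]}$. Let $z\in\mc T'$ be the corresponding element. The vertex $v=(j,S)$ can compute $z_S$, and also $z_j$ modulo $B_v$. Since $z$ is not bad, this determines $z_j$ and hence $x_v$. By \eqref{Eq:Chain} the excess is
\[ \sum_{j,S}y_{j,S}\bigl(N-Ng(j\mid S)\bigr)-\bigl(4N-Ng([4])\bigr)-O(\log N)=-\eps N\ell(g)-O(\log N), \]
which is positive for large $N$.

Now consider $D_0^+$. By Proposition \ref{Prop:Strings}(2) and (3) it has property (2), after we take enough copies of each code to make the message lengths agree. It also has property (1). To see this, let $n_j$ be the number of columns in block $j$, and let $h\in\mc L_p$ come from the kernel of $Q$. Then
\[ h(V^+)=\sum_jn_j-\rk Q,\qquad h(j)\leq n_j,\qquad h(j\mid\Gamma^-(j))\leq n_j-\rk Q_{jj}, \]
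and we apply \eqref{Eq:Star2}, which holds by Proposition \ref{Prop:Strings}(1).

Finally let $D$ consist of four copies of $D_0^+$, with all edges between different copies, and divide the weights by $4$. Property (1) follows by averaging over the copies. For property (2), send the sum of the encodings of the four copies.
\end{proof}

Fix such a digraph $D$. We define an undirected graph $H$ in two stages. The graph $H^0$ has, for each $j\in V(D)$:
\begin{itemize}
\item vertices $a_j,a'_j,b_j,b'_j,e_j$, with $a_j$ separated from $a'_j$ and $b_j$ separated from $b'_j$;
\item the gadgets $\Span(a'_j,b_j;e_j)$ and $\Span(b'_j,a_j;e_j)$;
\item vertices $\bar a_j,\bar b_j$ and the frames $\{a_j,\bar a_j\}$ and $\{b_j,\bar b_j\}$.
\end{itemize}
To obtain $H$, add a vertex $o$ which is separated from all of $H^0$, and put $o$ into every frame. Then add vertices $s_j$ and $t_j$ for $j\in V(D)$, with the following separations and no others.
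\begin{itemize}
\item $s_j$ is separated from $\bar a_j$, and $t_j$ from $\bar b_j$.
\item For $i\neq j$, both $s_j$ and $t_j$ are separated from $a_i$ and $b_i$. Also $s_j$ is separated from $s_i$, and $t_j$ from $t_i$.
\item $s_j$ is separated from $t_i$ unless $j\in\Gamma^-(i)$ in $D$. In particular it is separated from $t_j$.
\end{itemize}
For this graph we use the function
\[ \Theta=r_o-\sum_j\Bigl(\frac{r_{s_j}+r_{t_j}}2-(1-2y_j)\,r_{a_j}\Bigr). \]

\begin{lemma}\label{Lem:Code}
For some power $q$ of $3$, the graph $H$ has a $q$-ary code with $\delta=0$ and $\Theta<0$.
\end{lemma}

\begin{proof}
Let $q$ be a large power of $3$. Using $\log_3q$ copies of the codes in Lemma \ref{Lem:Directed}(2), we get $q$-ary codes $Y_1$ for $D$ and $Y_2$ for $\Reverse(D)$ with the same parameters $t,m_1,m_2$.

Take mutually orthogonal spaces $U_{e_j}=\F_q^t\oplus\F_q^t$ with the standard form. Let $U_{a_j}$, $U_{a'_j}$, $U_{b_j}$ and $U_{b'_j}$ consist of the vectors $(x,0)$, $(0,x)$, $(x,x)$ and $(x,-x)$ respectively. By Lemma \ref{Lem:SpanReal} this extends to a realisation of $H^0$ in a space $M$.

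The messages are $x_v\in U_v$ for $v\in V(H^0)$, together with $x_{s_j}\in U_{a_j}$, $x_{t_j}\in U_{b_j}$ and $x_o\in\F_q^{m_1+m_2}$. The code sends
\[ \sum_{v\neq o}x_v\in M\qquad\text{and}\qquad x_o+\bigl(Y_1((x_{s_j})_j),\,Y_2((x_{t_j})_j)\bigr). \]
Each vertex of $H^0$ decodes by orthogonal projection. The vertex $o$ sees every $s_j$ and $t_j$, and so decodes from the second part.

The vertex $t_j$ sees $o$, and so learns the value of $Y_1$. It also sees $s_i$ for all $i\in\Gamma^-(j)$, and so recovers $x_{s_j}$. Every other message which it does not see is orthogonal to $U_{b_j}$, and hence it can decode by projecting onto $U_{b_j}$. In the same way $s_j$ recovers $x_{t_j}$ from $Y_2$ and projects onto $U_{a_j}$.

We have $m=\dim M+r_o$, so $\delta=0$. Finally $\Theta=m_1+m_2-2t\sum_jy_j<0$.
\end{proof}

\begin{lemma}\label{Lem:Rank}
There is a constant $C$ with the following property. Let $P_v$, for $v\in V(H)$, be idempotent linear maps on an $m$-dimensional space over a finite field, with $P_uP_v=0$ whenever $u$ and $v$ are separated. If $r_v=\rk P_v$, then $\Theta\geq-C\delta$.
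\end{lemma}

\begin{proof}
Let $U_v$ be the image of $P_v$. Constants in $O(\cdot)$ depend only on $H$, and $A\approx B$ means that $A-B$ has rank $O(\delta)$. For each frame $L$ the map $1-\sum_{v\in L}P_v$ has rank $\delta(L)$. In particular
\begin{equation}\label{Eq:Resolve}
1\approx P_o+P_{a_j}+P_{\bar a_j}\qquad\text{and}\qquad1\approx P_o+P_{b_j}+P_{\bar b_j}.
\end{equation}

The subspaces $U_v$ with $v\in V(H^0)$ lie in $\ker P_o$, which has dimension $m-r_o$. Their rank function $f$ satisfies $f(v\mid N(v))=r_v$ in $H^0$, so its total defect over the frames of $H^0$ is at most $\delta$. Lemma \ref{Lem:SpanSound} gives
\[ f(a_j\mid a'_j,b_j)\leq f(a_j\mid e_j)+f(e_j\mid a'_j,b_j)\leq3\delta. \]
Applying $P_{a_j}$, which kills $U_{a'_j}$, shows that $\rk P_{a_j}P_{b_j}\geq r_{a_j}-3\delta$. The same holds with $a$ and $b$ exchanged. Hence $r_{b_j}=r_{a_j}+O(\delta)$, and the maps
\begin{equation}\label{Eq:NearlyInjective}
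P_{b_j}:U_{a_j}\to U_{b_j}\quad\text{and}\quad P_{a_j}:U_{b_j}\to U_{a_j}\quad\text{have kernels of dimension }O(\delta).
\end{equation}

Consider the block matrix of maps $P_uP_oP_v:U_v\to U_u$, where $u$ and $v$ run through all the $s_j$ and $t_j$. It has rank at most $r_o$. By \eqref{Eq:Resolve},
\[ P_{s_j}P_oP_v\approx P_{s_j}(1-P_{a_j})P_v\qquad\text{and}\qquad P_{t_j}P_oP_v\approx P_{t_j}(1-P_{b_j})P_v. \]
Replace each block by the corresponding right hand side, and list the $s_j$ first. We obtain a matrix
\[ X=\begin{pmatrix}\Lambda&Q'\\Q&\Lambda'\end{pmatrix}\qquad\text{with}\qquad\rk X\leq r_o+O(\delta). \]
The separations in $H$ show that $\Lambda$ and $\Lambda'$ are block diagonal. They also show that $Q$ and the transpose of $Q'$ have the pattern of Lemma \ref{Lem:Directed}(1). The diagonal blocks are
\begin{align*}
\Lambda_j&=1-P_{s_j}P_{a_j}\ \text{ on }U_{s_j},& Q_{jj}&=-P_{t_j}P_{b_j}\ \text{ on }U_{s_j},\\
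\Lambda'_j&=1-P_{t_j}P_{b_j}\ \text{ on }U_{t_j},& Q'_{jj}&=-P_{s_j}P_{a_j}\ \text{ on }U_{t_j}.
\end{align*}
Let $\nu_j$ and $\nu'_j$ be the nullities of $\Lambda_j$ and $\Lambda'_j$. Then $\nu_j\leq r_{a_j}$ and $\nu'_j\leq r_{b_j}$.

Let $\tilde Q$ be the restriction of $Q$ to $\ker\Lambda$, and let $\tilde Q'$ be $Q'$ followed by the projection onto the cokernel of $\Lambda$. Since $\Lambda$ is block diagonal, these matrices have the same patterns as before. Eliminating the invertible part of $\Lambda$ from $X$ leaves a matrix of the shape $\bigl(\begin{smallmatrix}0&\tilde Q'\\\tilde Q&*\end{smallmatrix}\bigr)$, so
\begin{equation}\label{Eq:Three}
\rk X\geq\rk\Lambda+\rk\tilde Q+\rk\tilde Q'.
\end{equation}

We claim that $\tilde Q_{jj}$ and $\tilde Q'_{jj}$ both have rank at least $\nu_j+\nu'_j-r_{a_j}-O(\delta)$. We drop the index $j$ from the vertices. By \eqref{Eq:Resolve} we have $P_bP_s\approx P_bP_aP_s$ and $P_aP_t\approx P_aP_bP_t$.

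For $\tilde Q_{jj}$, note that $P_a$ is injective on $\ker\Lambda_j$, and that $P_t$ has rank at least $\nu'_j$ on $U_b$. With \eqref{Eq:NearlyInjective} it follows that $P_tP_bP_a$ has rank at least $\nu_j-(r_b-\nu'_j)-O(\delta)$ on $\ker\Lambda_j$.

For $\tilde Q'_{jj}$, note that $P_bU_t$ has dimension at least $\nu'_j$, and that $P_s$ maps $U_a$ onto the cokernel of $\Lambda_j$, which has dimension $\nu_j$. So the rank is at least $\nu'_j-(r_a-\nu_j)-O(\delta)$. This proves the claim.

Now \eqref{Eq:Three} and Lemma \ref{Lem:Directed}(1) give
\[ r_o\geq\sum_j\bigl(r_{s_j}-\nu_j+2y_j(\nu_j+\nu'_j-r_{a_j})\bigr)-O(\delta). \]
Eliminating $\Lambda'$ instead gives the same bound with $r_{t_j}-\nu'_j$ in place of $r_{s_j}-\nu_j$. The average of the two bounds is
\[ r_o\geq\sum_j\Bigl(\frac{r_{s_j}+r_{t_j}}2-\Bigl(\frac12-2y_j\Bigr)(\nu_j+\nu'_j)-2y_jr_{a_j}\Bigr)-O(\delta). \]
Since $y_j\leq1/4$ and $\nu_j+\nu'_j\leq2r_{a_j}+O(\delta)$, we conclude that $\Theta\geq-O(\delta)$.
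\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Nonlinear}]
Let $\eps\leq1$ be a power of $1/2$ with $C\eps\leq1$, and let $\tilde y$ be the weights on $H$ given by \eqref{Eq:Weights}. They are dyadic. They are non-negative, because $o$ and the $a_j$ lie in frames. By Lemma \ref{Lem:Rank}, every family of idempotents as in that lemma satisfies
\begin{equation}\label{Eq:Idem}
\sum_v\tilde y_v\rk P_v\leq m.
\end{equation}
Taking $m=1$, with $P_v=1$ on a clique $K$ and $P_v=0$ elsewhere, gives $\tilde y(K)\leq1$. Let $G=H^+$. By Proposition \ref{Prop:Strings}(4), $\fcc(G)=|V^+|-\tilde y(V^+)$.

Let $h\in\mc L_p$ be defined on $V(H)$. Its dual is the rank function of subspaces $U_v$ of a space of dimension $\TC(h)$. Put $K_v=\sum_{u\in N(v)}U_u$, and let $P_v$ be a projection which kills $K_v$ and whose image is a complement of $U_v\cap K_v$ in $U_v$. These idempotents satisfy the hypothesis of Lemma \ref{Lem:Rank}, and $\rk P_v=I(v;\Gamma(v))$. So \eqref{Eq:Idem} shows that the weighted inequality of $H$ holds in $\mc L_p$. Proposition \ref{Prop:Strings}(1) and Lemma \ref{Lem:Upper} give $\gn_p(G)=\fcc(G)$.

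On the other hand, the code of Lemma \ref{Lem:Code} has positive excess by \eqref{Eq:Weights}. Proposition \ref{Prop:Strings}(3) and Lemma \ref{Lem:Lower} give $\gn(G)>\fcc(G)$.
\end{proof}

\section{Open Problems}\label{Sec:Open}

The question of \cite{BCDRV} whether $\gn(R^-)=20/3$ remains open. Corollary \ref{Cor:Proofs} and Theorem \ref{Thm:Nonlinear} show that neither answer can be excluded by a general principle about undirected graphs.

Theorem \ref{Thm:Embed} does not say whether $G_\ell$ satisfies the conjecture when $\ell$ holds for subspaces but fails for random variables. We needed a different graph for that case.

\begin{problem}
Can the graph $G_\ell$ be chosen so that, in addition to the conclusions of Theorem \ref{Thm:Embed}, $\gn(G_\ell)>\fcc(G_\ell)$ whenever $\ell$ fails in $\mc E$?
\end{problem}

The constant in Theorem \ref{Thm:Undec} depends on the number of variables in Theorem \ref{Thm:Chen}, and is very large.

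\begin{problem}
What is the least $\Delta$ for which the equality $\gn(G)=\fcc(G)$ is undecidable for undirected graphs of maximum degree at most $\Delta$?
\end{problem}

\end{document}
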